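\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Wsde}{\mathcal{W}_{\mathrm{SDE}}}
\newcommand{\Wode}{\mathcal{W}_{\mathrm{ODE}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\title{A Rate--Distortion Law for the Diffusion Prediction Target\\ Learned Behind a Random Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-Diff method of Jin and Wang trains a diffusion model to predict $kx-(1-k)n$, a mixture of data and noise, and learns $k$ along with the weights. Its theory covers linear denoisers. It leaves open which target a nonlinear denoiser learns and how that target affects the samples. We study both questions for bounded data in $\R^D$ and an unrestricted, time-conditioned network behind a linear embedding of width $m\le D/2$, at the population optimum of the velocity loss with uniform time sampling. For every embedding the learned target $k^*$ is unique, and $s^*=(1-k^*)/k^*$ certifies sample quality: the per-coordinate Wasserstein error of the continuous-time DDPM sampler is at most $2s^*/\sqrt3$. For a frozen random embedding, $s^*$ is governed by Shannon's distortion--rate function $\delta$ at \emph{half a nat per embedding coordinate}. With high probability, $s^*\gtrsim_\epsilon\delta((1+\epsilon)m/2)$. Conversely, $s^*\lesssim_\epsilon\delta((1-\epsilon)m/2)$ when $w^2\ll m\ll D$, where $w$ is the Gaussian width of the secants of the data. For regular $d$-dimensional data, including curved manifolds, and $d\ll m\ll D$, it follows that $1-k^*$ and the errors of both the stochastic and the deterministic sampler equal $\exp(-(1+o(1))m/2d)$. With logit-normal time sampling, $1-k^*$ is instead of order $d/m$. For a fully trained embedding and uniform time sampling we prove a weaker, polynomial upper bound.
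\end{abstract}

\section{Introduction}

A diffusion network can be asked to output the noise \cite{ho}, the velocity \cite{salimans,lipman}, or the clean data. These choices are algebraically equivalent, yet in pixel space they produce very different samples \cite{jit}. Jin and Wang \cite{kdiff} placed them on one line, $u=kx-(1-k)n$, with $k=0,\frac12,1$ giving $\varepsilon$-, $v$- and $x$-prediction. For a single linear map shared across noise levels, trained with the $u$-loss on whitened data in a $d$-dimensional subspace of $\R^D$, they proved that the best target is $k=D/(D+d)$. Their method, $k$-Diff, learns $k$ by backpropagation.

That analysis leaves three questions. First, what does $k$-Diff learn when the denoiser is nonlinear, sees the time, and is trained with the velocity loss? Second, which property of the data does the answer measure? For a general second moment $\Sigma$ the linear formula is $D/(D+\Tr\Sigma)$ \cite{kdiff}, which equals $\frac12$ for all standardized data, whatever their intrinsic dimension. Finally, what does the learned target imply about the generated distribution? The first and last questions are posed as open in \cite{kdiff}.

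If the network is entirely unrestricted, the optimal velocity loss does not depend on $k$. We keep one restriction, which the pixel-space models of \cite{jit,kdiff} have: the input first passes through a linear embedding of width $m<D$. Everything after it is arbitrary. We assume bounded data and work at the population optimum, with continuous-time samplers and, unless stated otherwise, uniform time sampling.

The natural parameter turns out to be $s=(1-k)/k$. For every embedding, the loss minimized over the network is convex in $s$, and its minimizer $s^*$ is determined by a scalar condition (Theorem~\ref{thm:target}). The kernel in that condition is exactly the kernel with which the DDPM sampler averages the network's outputs. The learned scalar therefore bounds the Wasserstein error of the generated distribution, with no smoothness assumption and with constant $2/\sqrt3$. For compressible data the bound is tight up to a constant (Theorem~\ref{thm:cert}).

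Our main result, Theorem~\ref{thm:law}, identifies $s^*$ for a frozen random embedding. Let $\delta(R)$ be the least per-coordinate error with which the data can be described using $R$ nats. If $m$ is large compared with the squared Gaussian width of the secants of the data, and small compared with $D$, then with high probability
\begin{equation}\label{eq:intro}
\frac{\epsilon}{11}\,\delta\Big((1+\epsilon)\frac m2\Big)\;\le\;\frac{1-k^*}{k^*}\;\le\;\frac{2}{\sqrt\epsilon}\,\delta\Big((1-\epsilon)\frac m2\Big).
\end{equation}
The lower bound needs no geometric assumption. Neither does a second upper bound, which uses the quantization error at rate $m/64$. For regular $d$-dimensional data with $d\ll m\ll D$, Eq.~\eqref{eq:intro} gives
\begin{equation}
1-k^*=\exp\Big(-(1+o(1))\frac{m}{2d}\Big),
\end{equation}
and the generation error has the same exponent. Compared with the linear prediction $1-k=d/(D+d)$, the width replaces the ambient dimension, and the approach to $x$-prediction is exponential. Section~\ref{sec:variants} treats logit-normal time sampling and trained embeddings.

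\section{Related Work}

\paragraph{Prediction Targets under Limited Capacity}
Li and He \cite{jit} found that $x$-prediction tolerates narrow patch embeddings. Zheng et al.\ \cite{rae} proved a loss floor for a narrow output layer. The closest results are those of Kang et al.\ \cite{kang} and Kim \cite{kim}, whose model of a linear embedding followed by an unrestricted decoder we adopt. They show that the $D-m$ unread noise coordinates impose a floor on the denoising error, and \cite{kang} covers every skip coefficient. The term $(D-m)s$ in Theorem~\ref{thm:target} is their floor integrated over time. Taken alone, it always favors $k=1$. The learned target is set by its balance with the error in the unread \emph{data} coordinates, which is the quantity we estimate. Martin et al.\ \cite{martin} observe that effects attributed to dimension can be effects of scale, and derive direction-dependent targets for Gaussian data. Learned skip coefficients are studied empirically in \cite{kang,liang}. We know of no earlier theorem that determines the learned target of a nonlinear denoiser on non-Gaussian data, or that relates it to the generation error.

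\paragraph{Diffusion Models and Compression}
Rate--distortion bounds have been used to control the discretization of diffusion samplers \cite{wainwright,aghapour}. Guo et al.\ \cite{csdm} run a diffusion on a linear sketch of sparse data and then decode by sparse recovery. In our setting no separate decoder is added, and the rate is selected by the training objective.

\paragraph{Estimation from Random Measurements}
Wu and Verd\'u \cite{wu} characterize stable recovery from linear measurements through information and MMSE dimensions, and Jalal et al.\ \cite{jalal} do so through approximate covering numbers. Our upper bounds combine standard embedding arguments from this literature \cite{gordon,vershynin} with the I-MMSE identity \cite{gsv}. The lower bound needs a different argument. At noise level $s$, a channel with $m$ coordinates can carry about $m\log(1/s)$ nats, so counting capacity does not give the rate $m/2$. We use instead the concavity of mutual information in the matrix signal-to-noise ratio \cite{lamarca,rpd}, applied to two independent embeddings.

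\section{Theoretical Analysis of the Learned Prediction Target}

\subsection{Problem Definition}

Let $x\in\R^D$ be a bounded, nonconstant random vector with law $p$, and let $n\sim\mathcal N(0,I)$ be independent of it. The noisy input is $z=tx+(1-t)n$ and the velocity is $v=x-n$. We write $|\cdot|$ for the Euclidean norm and $\norm a=(\E|a|^2/D)^{1/2}$ for the per-coordinate norm of a random vector. Put $\rho=\norm{x-\E x}$. Logarithms are natural.

A network whose first layer is linear of rank $m$, where $1\le m<D$, has the form $f(\Pi z,t)$. Here $\Pi$ is the orthogonal projection onto the row space of that layer. We call $\Pi$ the \textbf{embedding}, write $\Pi^\perp=I-\Pi$, and allow $f$ to be any measurable map into $\R^D$. In $k$-Diff, $f$ estimates $u=kx-(1-k)n$ and is trained through the velocity:
\begin{equation}\label{eq:kdiff}
\hat v=\frac{(1-2k)z+f(\Pi z,t)}{k(1-t)+(1-k)t},\qquad \mathcal L=\int_0^1\E|\hat v-v|^2\,\diff t .
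\end{equation}
At $k=0$ the unread noise contributes $(D-m)\int_0^1t^{-2}\diff t=\infty$. For $0<k\le1$ we set
\begin{equation}
\sigma=\frac{1-t}{t},\qquad y=\frac zt=x+\sigma n,\qquad s=\frac{1-k}{k},\qquad g=\frac fk .
\end{equation}
The denominator in Eq.~\eqref{eq:kdiff} is $kt(\sigma+s)$, and $|\diff t|=t^2|\diff\sigma|$. Hence the denoiser $\hat x=z+(1-t)\hat v$ and the loss are
\begin{equation}\label{eq:model}
\hat x(y,\sigma)=\frac{sy+\sigma g(\Pi y,\sigma)}{\sigma+s},\qquad
\mathcal L=\int_0^\infty\frac{\E|g(\Pi y,\sigma)-(x-sn)|^2}{(\sigma+s)^2}\,\diff\sigma .
\end{equation}

Let $M_\Pi(\sigma)=\E\operatorname{Cov}(x\mid\Pi y)$. The total estimation error, the error in the read directions, and the error per unread direction are
\begin{equation}
\Err(\sigma)=\Tr M_\Pi(\sigma),\qquad \Err_\parallel(\sigma)=\Tr\big(\Pi M_\Pi(\sigma)\big),\qquad r(\sigma)=\frac{\Err(\sigma)-\Err_\parallel(\sigma)}{D-m}.
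\end{equation}
We describe the data by the \textbf{distortion--rate function} and the \textbf{quantization error},
\begin{equation}
\delta(R)=\inf_{I(x;\tilde x)\le R}\norm{x-\tilde x},\qquad
Q(R)=\min_{q\text{ takes at most }e^R\text{ values}}\norm{x-q(x)} .
\end{equation}
They satisfy $\delta(R)\le Q(R)\le Q(0)=\rho$.

\subsection{The Learned Target}

\begin{theorem}\label{thm:target}
For every embedding $\Pi$,
\begin{equation}\label{eq:profile}
\min_g\mathcal L=\underbrace{\int_0^\infty\frac{\Err_\parallel(\sigma)}{\sigma^2}\,\diff\sigma}_{\text{read directions}}
+\underbrace{(D-m)\Big(s+\int_0^\infty\frac{r(\sigma)}{(\sigma+s)^2}\,\diff\sigma\Big)}_{\text{unread directions}} .
\end{equation}
This function is convex in $s\ge0$ and has the unique minimizer
\begin{equation}\label{eq:G}
s^*=\min\{s\ge0:\ G(s)\le1\},\qquad G(s)=\int_0^\infty\frac{2r(\sigma)}{(\sigma+s)^3}\,\diff\sigma .
\end{equation}
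The learned target is $k^*=1/(1+s^*)$. This theorem requires only $\E|x|^2<\infty$.
\end{theorem}

\paragraph{Remark.}
Raising $s$ lets more of the input bypass the network. The bypass carries noise, at a cost linear in $s$. It also carries the part of the data that the network cannot infer. If $r$ is constant, the balance is at $s^*=\sqrt r$. In particular, standard Gaussian data give $k^*=\frac12$. The proof is in Appendix~\ref{app:target}.

\subsection{The Learned Target as a Certificate of Sample Quality}

We consider the two standard samplers. The deterministic one solves $\diff z/\diff t=\hat v$ from $z_0\sim\mathcal N(0,I)$, and its state at noise level $\sigma$ is $y_\sigma=z_t/t$. The stochastic one is the continuous-time DDPM sampler. In the variable $\gamma=\sigma^{-2}$ it reads \cite{montanari}
\begin{equation}\label{eq:sde}
\diff Y_\gamma=\hat x(Y_\gamma/\gamma,\gamma^{-1/2})\,\diff\gamma+\diff B_\gamma,\qquad Y_0=0,\qquad y_\sigma=Y_\gamma/\gamma ,
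\end{equation}
where $B$ is a standard Brownian motion. The generation errors $\Wode$ and $\Wsde$ are the respective values of
\[
\limsup_{\sigma\to0}\ W_2(\operatorname{law}(y_\sigma),p)/\sqrt D .
\]
In both samplers $\Pi y$ obeys a closed equation, and $\Pi^\perp y$ then obeys a linear one. We call a sampler \emph{well posed} if these equations have unique strong solutions. Unless stated otherwise we use $s=s^*$ and the optimal network given by Bayes' formula, for which both samplers are well posed.

\begin{theorem}\label{thm:cert}
Let $\Pi$ be any embedding.
\begin{enumerate}
\item[(a)] With the learned target and the optimal network, $\Wsde\le\dfrac{2}{\sqrt3}\,s^*$.
\item[(b)] Suppose $m\le D/2$. For every $k\in(0,1]$ and every network, either sampler, if well posed, has error at least $s/5-\delta(D/4)$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
First, part (a) involves only a number that can be read from the model. Second, whenever $\delta(D/4)\le s^*/10$, the two parts give $0.1\,s^*\le\Wsde\le1.16\,s^*$. Third, by part (b), no network behind the embedding can bring the error of $v$-prediction below $\frac15-\delta(D/4)$. The proof is in Appendix~\ref{app:cert}.

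\section{A Rate--Distortion Law for the Learned Target}

We now draw the range of $\Pi$ uniformly among $m$-dimensional subspaces and keep it fixed, as for a frozen Gaussian first layer. Let
\[
\mathcal S=\Big\{\frac{a-b}{|a-b|}:\ a\ne b\in\operatorname{supp}p\Big\},\qquad w=\E\sup_{a\in\mathcal S}\langle n,a\rangle
\]
be the set of unit secants of the data and its Gaussian width.

\begin{theorem}\label{thm:law}
Let $m\le D/2$ and $0<\epsilon<1$, and let $\Pi$ be uniformly random.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-\epsilon^2m/800}$,
\[
s^*\ge\frac{\epsilon}{11}\,\delta\Big((1+\epsilon)\frac m2\Big).
\]
\item[(b)] If $\big(18(w+1)/\epsilon\big)^2\le m\le(\epsilon/18)^2D$, then with probability at least $1-3e^{-\epsilon^2m/800}$,
\[
s^*\le\frac{2}{\sqrt\epsilon}\,\delta\Big((1-\epsilon)\frac m2\Big),\qquad
\Wode\le s^*+3s^*\log\Big(1+\frac{\rho}{s^*}\Big).
\]
\item[(c)] Without the condition in (b), with probability at least $1-2e^{-m/32}$,
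\[
s^*\le11\,Q\Big(\frac m{64}\Big),\qquad
\Wode\le s^*+3s^*\log\Big(1+\frac{\rho}{s^*}\Big)+6\,Q\Big(\frac m{64}\Big).
\]
On the same event, the bound on $s^*$ holds for every embedding of rank at most $D/2$ whose range contains that of $\Pi$.
\end{enumerate}
The logarithmic terms are read as $0$ when $s^*=0$.
\end{theorem}

\paragraph{Remark.}
The rate $m/2$ has a simple heuristic explanation. By the I-MMSE identity, the information that passes through the embedding at noise level $s$ is $\int_s^\infty\Err_\parallel(\sigma)\sigma^{-3}\diff\sigma$. If read and unread directions had the same error, $\Err_\parallel=mr$, this would be close to $\frac m2G(s)$. The condition $G(s)=1$ would then select the noise level at which $m/2$ nats get through. The proof in Appendix~\ref{app:law} replaces this equality of errors by an inequality in each direction.

Theorems~\ref{thm:target} and~\ref{thm:law} separate data that the linear formula cannot distinguish. The uniform law on the $2D$ points $\pm\sqrt D\,e_i$ has the same covariance as the standard Gaussian. The Gaussian gives $k^*=\frac12$, while the discrete law gives exactly $k^*=1$ with high probability once $64\log(2D)\le m\le D/2$.

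The bound on $s^*$ in part (c) also covers one random embedding shared by all patches of an image, with $D$, $m$ and $Q$ referring to a uniformly chosen patch. Indeed, each patch can be estimated from its own embedding, so $r$ for the image is at most $r$ for the pooled patch law.

\subsection{Data of Intrinsic Dimension $d$}

For an integer $d\ge1$, call $p$ \textbf{$(d,\Lambda)$-regular} if
\begin{itemize}
\item every ball of radius $\beta\sqrt D$ has probability at most $(\Lambda\beta)^d$;
\item for $0<\beta\le\Lambda$, at most $(\Lambda/\beta)^d$ such balls cover the support;
\item $w\le\Lambda\sqrt d$.
\end{itemize}
The standard example is a law for which $x/\sqrt D$ has a bounded density on a compact smooth $d$-dimensional submanifold without boundary. There $\Lambda$ depends only on $d$, the diameter, the volume, the reach and the density bound (see \cite{ew,iwen} for the covering and secant estimates). The manifold need not lie in a subspace of dimension $m$.

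\begin{corollary}\label{cor:manifold}
Fix $\Lambda$. Consider $(d,\Lambda)$-regular data and a uniformly random embedding, with $m/d\to\infty$ and $D/m\to\infty$. Then each of $1-k^*$, $\Wsde$ and $\Wode$ equals
\[
\exp\Big(-(1+o(1))\frac{m}{2d}\Big),
\]
where $o(1)$ tends to zero in probability.
\end{corollary}

The proof is in Appendix~\ref{app:regular}.

\section{Effect of the Time Sampler and of Training the Embedding}\label{sec:variants}

The controlled experiments of \cite{kdiff} show that the time sampler moves the learned target. In our model it changes the order of magnitude of $1-k^*$.

\begin{theorem}\label{thm:logit}
In the setting of Corollary~\ref{cor:manifold}, replace the uniform law of $t$ in Eq.~\eqref{eq:kdiff} by a fixed logit-normal law. Then every global minimizer over $(f,k)$ has $1-k^*$ of order $d/m$: the ratio $(1-k^*)m/d$ and its reciprocal are bounded in probability. The errors of both samplers are at least of order $d/m$.
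\end{theorem}

The logit-normal law gives almost no weight to small noise levels, and those are the levels that set the target under uniform sampling. The proof is in Appendix~\ref{app:regular}.

We return to uniform time sampling and train the embedding too. Theorems~\ref{thm:target} and~\ref{thm:cert} still apply. Theorem~\ref{thm:law}(a) cannot hold for every embedding, since an embedding whose range contains the data has $s^*=0$. The following bounds remain.

\begin{theorem}\label{thm:trained}
Let $32\le m\le D/2$.
\begin{enumerate}
\item[(a)] Every global minimizer of $\mathcal L$ over $(\Pi,f,k)$ satisfies
\[
s^*\le38\,Q(R)+24\rho\sqrt{R/m}\qquad\text{for all }0\le R\le m/64 .
\]
\item[(b)] Suppose $p$ is invariant under a compact group of orthogonal maps acting irreducibly on $\R^D$, such as the signed permutations. Then the inequality of Theorem~\ref{thm:law}(a) holds for every embedding.
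\end{enumerate}
\end{theorem}

For $(d,\Lambda)$-regular data and large $m/d$, take $R=\frac d2\log(m/d)$ in part (a). Fully trained $k$-Diff then has both $1-k^*$ and $\Wsde$ at most of order $\Lambda\sqrt{(d/m)\log(m/d)}$, uniformly in $D$. The proof is in Appendix~\ref{app:trained}.

\section{Conclusion and Limitation}

Behind a linear bottleneck, with uniform time sampling, the scalar learned by $k$-Diff bounds the error of the stochastic sampler for every embedding. For a random embedding, under the width condition of Theorem~\ref{thm:law}(b), it measures the distortion of the data at half a nat per embedding coordinate. Intrinsic dimension enters through the slope of the distortion--rate curve, and it is compared with the width of the network.

\paragraph{Limitations.}
Our results concern population minimizers with an unrestricted decoder, continuous-time sampling and an unclipped loss. We report no experiments. The sharp law is proved for frozen random embeddings, and we do not know the best rate for trained ones. The image experiments of \cite{kdiff} combine a trained embedding with logit-normal sampling, whereas we treat these two changes separately. Their latent-space model has no input bottleneck, so our theory does not explain its value $k=0.66$. Finally, $k^*$ minimizes the training loss; we do not claim that it minimizes the generation error over $k$.

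\begin{thebibliography}{99}\small
\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{salimans} T.~Salimans and J.~Ho. Progressive distillation for fast sampling of diffusion models. \emph{ICLR}, 2022.
\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{jit} T.~Li and K.~He. Back to basics: Let denoising generative models denoise. arXiv:2511.13720, 2025.
\bibitem{kdiff} Q.~Jin and C.~Wang. Understanding and learning prediction targets in diffusion models. arXiv:2601.21419, 2026.
\bibitem{rae} B.~Zheng, N.~Ma, S.~Tong, and S.~Xie. Diffusion transformers with representation autoencoders. arXiv:2510.11690, 2025.
\bibitem{kang} G.~Kang, P.~Liu, B.~Qian, and X.~Cheng. The noise-transmission burden of diffusion network: Why image prediction can outperform noise prediction. arXiv:2610.34834, 2026.
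\bibitem{kim} D.~Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.
\bibitem{martin} S.~Martin, A.~Gagneux, Q.~Bertrand, R.~Emonet, and M.~Massias. Beyond the manifold hypothesis: Hybrid spectral parameterizations for flow matching. arXiv:2609.32432, 2026.
\bibitem{liang} T.~Liang et al. Residual-stream burden shapes representation learning in diffusion transformers. arXiv:2609.33895, 2026.
\bibitem{wainwright} M.~J. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\bibitem{aghapour} A.~Aghapour and E.~Bayraktar. Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.
\bibitem{csdm} Z.~Guo, J.~Li, W.~Tang, and D.~D. Yao. Diffusion generative models meet compressed sensing, with applications to imaging and finance. arXiv:2509.03898, 2025.
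\bibitem{wu} Y.~Wu and S.~Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{jalal} A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price. Instance-optimal compressed sensing via posterior sampling. \emph{ICML}, 2021.
\bibitem{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{lamarca} M.~Lamarca. Linear precoding for mutual information maximization in MIMO systems. \emph{ISWCS}, 2009.
\bibitem{rpd} G.~Reeves, H.~D. Pfister, and A.~Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{ISIT}, 2018.
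\bibitem{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{ew} A.~Eftekhari and M.~B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. \emph{Appl. Comput. Harmon. Anal.}, 2015.
\bibitem{iwen} M.~A. Iwen, B.~Schmidt, and A.~Tavakoli. On fast Johnson--Lindenstrauss embeddings of compact submanifolds of $\R^N$ with boundary. arXiv:2110.04193, 2021.
\bibitem{kd} T.~Kawabata and A.~Dembo. The rate-distortion dimension of sets and measures. \emph{IEEE Trans. Inf. Theory}, 1994.
\end{thebibliography}

\appendix

\section{Derivation of the Learned Target in Theorem~\ref{thm:target}}\label{app:target}

A noisier observation can be simulated from a cleaner one, so $\Err_\parallel$ and $r$ are nondecreasing in $\sigma$. The estimators $\Pi y$ and $\E x$ give
\begin{equation}\label{eq:trivial}
\Err_\parallel(\sigma)\le m\sigma^2,\qquad \Err(\sigma)\le D\rho^2 .
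\end{equation}

The loss in Eq.~\eqref{eq:model} is minimized by $g=\E[x-sn\mid\Pi y]$. Since
\[
\Pi(x-sn)=(1+s/\sigma)\Pi x-(s/\sigma)\Pi y ,
\]
the residual in the read directions has mean square $(1+s/\sigma)^2\Err_\parallel$. Since $\Pi^\perp n$ is independent of $(x,\Pi y)$, the residual in the unread directions has mean square $(D-m)(r+s^2)$. The minimal integrand is thus
\begin{equation}\label{eq:integrand}
\frac{\Err_\parallel(\sigma)}{\sigma^2}+(D-m)\frac{r(\sigma)+s^2}{(\sigma+s)^2},
\end{equation}
and integration gives Eq.~\eqref{eq:profile}. The first integral there is finite by Eq.~\eqref{eq:trivial}. We also record that, for every $s$, the optimal network satisfies
\begin{equation}\label{eq:optnet}
\Pi\hat x=\E[\Pi x\mid\Pi y],\qquad \Pi^\perp g=\E[\Pi^\perp x\mid\Pi y].
\end{equation}

Let $\Phi(s)=s+\int_0^\infty r(\sigma)(\sigma+s)^{-2}\diff\sigma$. It is convex, and $\Phi(s)\to\Phi(0)\in[0,\infty]$ as $s\downarrow0$ by monotone convergence. Since $r$ is bounded, $\Phi'(s)=1-G(s)$ for $s>0$. If $r\equiv0$, the minimizer is $0$. Otherwise $G$ is continuous and strictly decreasing on $(0,\infty)$, with limits $G(0)\in(0,\infty]$ and $0$. The minimizer is then $0$ if $G(0)\le1$, and the unique root of $G=1$ if not. In every case
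\begin{equation}\label{eq:criterion}
s^*\le s\iff G(s)\le1 .
\end{equation}
This proves Theorem~\ref{thm:target}.\qed

\section{Derivation of the Generation Error in Theorem~\ref{thm:cert}}\label{app:cert}

\begin{lemma}\label{lem:solve}
For any $s\ge0$ and any network, a well-posed sampler satisfies, at each $\sigma>0$,
\begin{align}
\text{SDE:}\quad \Pi^\perp y_\sigma&=\int_\sigma^\infty\frac{2(\sigma+s)^2}{(\tau+s)^3}\,\Pi^\perp g(\Pi y_\tau,\tau)\,\diff\tau+\sqrt{(\sigma+s)(\sigma+s/3)}\;\xi,\label{eq:sdesol}\\
\text{ODE:}\quad \Pi^\perp y_\sigma&=\int_\sigma^\infty\frac{\sigma+s}{(\tau+s)^2}\,\Pi^\perp g(\Pi y_\tau,\tau)\,\diff\tau+(\sigma+s)\,\xi .\label{eq:odesol}
\end{align}
Here $\xi$ is standard Gaussian on $\ker\Pi$ and independent of the path $(\Pi y_\tau)_\tau$. Both kernels have integral one.
\end{lemma}

\begin{proof}
By Eqs.~\eqref{eq:model} and~\eqref{eq:sde},
\[
\diff\,\Pi^\perp Y=\Big(\frac{s\,\Pi^\perp Y}{\sqrt\gamma(1+s\sqrt\gamma)}+\frac{\Pi^\perp g}{1+s\sqrt\gamma}\Big)\diff\gamma+\Pi^\perp\diff B .
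\]
The coefficient of $\Pi^\perp Y$ is the logarithmic derivative of $(1+s\sqrt\gamma)^2$. Hence
\[
\frac{\Pi^\perp Y_\gamma}{(1+s\sqrt\gamma)^2}=\int_0^\gamma\frac{\Pi^\perp g\,\diff\gamma'}{(1+s\sqrt{\gamma'})^3}+\int_0^\gamma\frac{\Pi^\perp\diff B_{\gamma'}}{(1+s\sqrt{\gamma'})^2}.
\]
Multiply by $(1+s\sqrt\gamma)^2/\gamma=(\sigma+s)^2$ and substitute $\gamma'=\tau^{-2}$. The first term becomes the integral in Eq.~\eqref{eq:sdesol}. The second is Gaussian, with variance per coordinate
\[
(\sigma+s)^4\int_\sigma^\infty\frac{2\tau\,\diff\tau}{(\tau+s)^4}=(\sigma+s)(\sigma+s/3).
\]
It is independent of the path of $\Pi y$, which is a function of $\Pi B$.

For the ODE, let $\ell(t)=k+(1-2k)t=kt(\sigma+s)$. Eq.~\eqref{eq:kdiff} gives $\frac{\diff}{\diff t}(\Pi^\perp z/\ell)=k\Pi^\perp g/\ell^2$. Integrating from $t=0$ gives Eq.~\eqref{eq:odesol} with $\xi=\Pi^\perp z_0$.
\end{proof}

\paragraph{Proof of part (a).}
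By Eq.~\eqref{eq:optnet}, the drift of $\Pi Y$ is the mean of $\Pi x$ under $p$ tilted by $\exp(\langle Y,\Pi x\rangle-\gamma|\Pi x|^2/2)$. It is bounded and Lipschitz in $Y$, because $x$ is bounded. The innovation representation of stochastic localization \cite{montanari} states that the solution of this equation has the law of the process $\gamma\Pi x+\Pi B'_\gamma$, where $B'$ is a Brownian motion independent of $x\sim p$. Realize $\Pi Y$ in this way, and take $\xi$ independent of $(x,B')$. This couples $y_\sigma$ with $x$.

Under this coupling, $\E|\Pi(y_\sigma-x)|^2=m\sigma^2$ and $\E|\Pi^\perp(g(\Pi y_\tau,\tau)-x)|^2=(D-m)r(\tau)$. Jensen's inequality in Eq.~\eqref{eq:sdesol} gives
\[
\E|y_\sigma-x|^2\le m\sigma^2+(D-m)\big[(\sigma+s)^2G(s)+(\sigma+s)(\sigma+s/3)\big].
\]
At $s=s^*$ we have $G(s)\le1$. Letting $\sigma\to0$ gives $\Wsde^2\le\frac43(s^*)^2$.\qed

\paragraph{Proof of part (b).}
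By Lemma~\ref{lem:solve}, $\Pi^\perp y_\sigma=H+a\xi$, where $a\ge s/\sqrt3$ and $H$ is independent of $\xi$. Take any coupling of $y_\sigma$ with $x\sim p$, and extend it to $(H,\xi)$. Pass $x$ through any channel with $I(x;\tilde x)\le D/4$, using fresh randomness. Then
\[
I(\xi;H,\tilde x)=I(\xi;\tilde x\mid H)\le I(\xi,H;\tilde x)\le I(x;\tilde x)\le D/4 .
\]
The Gaussian distortion--rate bound says that an estimate of $a\xi$ based on $R$ nats has mean square error at least $(D-m)a^2e^{-2R/(D-m)}$. Apply it to the estimate $\Pi^\perp\tilde x-H$. Since $D-m\ge D/2$, we get $\norm{y_\sigma-\tilde x}^2\ge s^2/(6e)\ge s^2/25$. Therefore $\norm{y_\sigma-x}\ge s/5-\norm{x-\tilde x}$. Optimizing the channel and the coupling finishes the proof.\qed

\section{Derivation of the Rate--Distortion Law in Theorem~\ref{thm:law}}\label{app:law}

\subsection{Tools}

\paragraph{Information.}
Let $J(\sigma)=I(x;\Pi(x+\sigma n))$ for a fixed $\Pi$. The I-MMSE identity \cite{gsv} states that
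\begin{equation}\label{eq:immse}
J(\sigma)=\int_\sigma^\infty\frac{\Err_\parallel(\tau)}{\tau^3}\,\diff\tau .
\end{equation}
Since $\Err_\parallel$ is nondecreasing, it follows that
\begin{equation}\label{eq:immse2}
\Err_\parallel(\sigma)\le2\sigma^2J(\sigma),\qquad \int_0^\infty\frac{2\Err_\parallel(\sigma)}{(\sigma+s)^3}\,\diff\sigma\le2J(s).
\end{equation}
If $(x,\tilde x)$ is independent of $n$, then
\begin{equation}\label{eq:infoupper}
J(\sigma)=I(\tilde x;\Pi y)+I(x;\Pi y\mid\tilde x)\le I(x;\tilde x)+\frac{\E|\Pi(x-\tilde x)|^2}{2\sigma^2}.
\end{equation}
Here the first term is bounded by data processing. The second is bounded by using $\mathcal N(\Pi\tilde x,\sigma^2\Pi)$ as a reference law for $\Pi y$.

\paragraph{Posterior samples.}
If $x'$ is a conditionally independent copy of $x$ given $\Pi y$, then $x'\sim p$ and
\begin{equation}\label{eq:replica}
\E|x-x'|^2=2\Err(\sigma),\qquad \E|\Pi(x-x')|^2=2\Err_\parallel(\sigma).
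\end{equation}

\paragraph{Comparing two embeddings.}
On positive definite matrices, $S\mapsto I(x;S^{1/2}x+n)$ is concave, with gradient $\frac12\E\operatorname{Cov}(x\mid S^{1/2}x+n)$ \cite{lamarca,rpd}. The gradient of a concave function is a monotone decreasing map. For bounded $x$ this covariance extends continuously to positive semidefinite $S$, by dominated convergence. Taking $S=\Pi/\sigma^2$ and $S'=\Pi'/\sigma^2$ gives
\begin{equation}\label{eq:monotone}
\Tr\big[(\Pi-\Pi')\big(M_\Pi(\sigma)-M_{\Pi'}(\sigma)\big)\big]\le0 .
\end{equation}

\paragraph{Concentration.}
Let $\Pi$ be uniformly random, let $C\succeq0$ have trace one, and put $Z=D\Tr(\Pi C)$. Then
\begin{equation}\label{eq:mgf}
\E e^{\lambda Z}\le(1-2\lambda)^{-m/2}\qquad(\lambda<\tfrac12).
\end{equation}
Indeed, if $C$ has rank one, then $Z/D$ has the $\mathrm{Beta}(\frac m2,\frac{D-m}2)$ law. Its product with an independent $\chi^2_D$ variable is a $\chi^2_m$ variable with conditional mean $Z$, so Jensen's inequality applies. A general $C$ is a convex combination of such rank-one matrices. Taking $\lambda=\frac14$ and $\lambda=-\frac12$ gives
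\begin{equation}\label{eq:tails}
\Pr(Z>2m)\le e^{-m/8},\qquad \Pr(Z<m/2)\le e^{-m/16}.
\end{equation}
In particular, for a fixed joint law of $(x,\tilde x)$, with probability at least $1-e^{-m/8}$ over $\Pi$,
\begin{equation}\label{eq:residual}
\E|\Pi(x-\tilde x)|^2\le2m\norm{x-\tilde x}^2,\quad\text{and so}\quad J(\sigma)\le I(x;\tilde x)+\frac{m\norm{x-\tilde x}^2}{\sigma^2}\ \text{ for all }\sigma>0 .
\end{equation}

\subsection{The Lower Bound}

We first show that if a nearly isotropic family of embeddings has small $s^*$, then the data are compressible.

\begin{lemma}\label{lem:family}
Let $m\le D/2$, $0<\epsilon<1$, $\eta=\epsilon/10$ and $s>0$. Let $\Pi$ be a random embedding of rank $m$, with any distribution, such that $\E\Pi\preceq(1+\eta)\frac mDI$ and $s^*(\Pi)\le s$ almost surely. Then $\delta((1+\epsilon)m/2)\le11s/\epsilon$.
\end{lemma}

\begin{proof}
Here $\E_\Pi$ averages over the embedding. Apply Eq.~\eqref{eq:monotone} to $\Pi$ and an independent copy $\Pi'$, and take expectations. For every $\sigma$,
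\[
\E_\Pi\Err_\parallel\le\Tr\big(\E\Pi'\cdot\E_\Pi M_\Pi\big)\le(1+\eta)\frac mD\,\E_\Pi\big[\Err_\parallel+(D-m)r\big].
\]
Since $m\le D-m$, we have $D-(1+\eta)m\ge(1-\eta)(D-m)$. Rearranging gives
\begin{equation}\label{eq:exchange}
\E_\Pi\Err_\parallel(\sigma)\le\frac{1+\eta}{1-\eta}\,m\,\E_\Pi r(\sigma).
\end{equation}

Let $\sigma_0=s/\eta$. For $\sigma\ge\sigma_0$ we have $\sigma^{-3}\le(1+\eta)^3(\sigma+s)^{-3}$. By Eq.~\eqref{eq:criterion}, $G(s)\le1$ almost surely. Eqs.~\eqref{eq:immse} and~\eqref{eq:exchange} therefore give
\[
\E_\Pi J(\sigma_0)\le\frac{(1+\eta)^4}{1-\eta}\,\frac m2\,\E_\Pi G(s)\le(1+\epsilon)\frac m2 ,
\]
where we used $(1+\eta)^4/(1-\eta)\le1+10\eta$ for $\eta\le\frac1{10}$. Fix a realization of $\Pi$ with $J(\sigma_0)\le(1+\epsilon)m/2$ and $G(s)\le1$. As $r$ is nondecreasing,
\[
1\ge G(s)\ge r(\sigma_0)\int_{\sigma_0}^\infty\frac{2\,\diff\sigma}{(\sigma+s)^3}=\frac{r(\sigma_0)}{(\sigma_0+s)^2}.
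\]
Together with Eq.~\eqref{eq:trivial}, this yields $\Err(\sigma_0)\le D(\sigma_0+s)^2$. Thus $\tilde x=\E[x\mid\Pi(x+\sigma_0n)]$ has $I(x;\tilde x)\le(1+\epsilon)m/2$ and $\norm{x-\tilde x}\le\sigma_0+s\le11s/\epsilon$.
\end{proof}

\paragraph{Proof of part (a).}
Let $s_0=\frac\epsilon{11}\delta((1+\epsilon)m/2)$ and $\eta=\epsilon/10$. We may assume $s_0>0$. Fix $0<s<s_0$, and suppose the event $A=\{s^*(\Pi)\le s\}$ has probability at least $e^{-\eta^2m/8}$. Since $\eta^2/4\le\eta-\log(1+\eta)$,
\[
\log\frac1{\Pr(A)}\le\frac m2\big(\eta-\log(1+\eta)\big).
\]
For a unit vector $a$, let $Z=D|\Pi a|^2$ and $\lambda=\eta/(2+2\eta)$. Jensen's inequality and Eq.~\eqref{eq:mgf} give
\[
\lambda\,\E[Z\mid A]\le\log\frac{\E e^{\lambda Z}}{\Pr(A)}\le\frac m2\log(1+\eta)+\log\frac1{\Pr(A)}\le\frac{m\eta}2 .
\]
So $\E[Z\mid A]\le(1+\eta)m$ for every $a$, that is, $\E[\Pi\mid A]\preceq(1+\eta)\frac mDI$. Lemma~\ref{lem:family}, applied to $\Pi$ conditioned on $A$, gives $s\ge s_0$, a contradiction. Hence $\Pr(s^*\le s)<e^{-\epsilon^2m/800}$. Let $s\uparrow s_0$.\qed

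\subsection{The Upper Bounds}

Call $\Pi$ \textbf{$b$-stable} if every coupling $(x,x')$ of $p$ with itself satisfies
\begin{equation}\label{eq:stable}
\norm{x-x'}\le\sqrt{2D/m}\,\norm{\Pi(x-x')}+6b .
\end{equation}

\begin{lemma}\label{lem:ode}
If $\Pi$ is $b$-stable, then for every $s\ge0$ the optimal network has $\Wode\le s+3s\log(1+\rho/s)+6b$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:optnet}, $\Pi z$ follows the exact flow matching ODE for the law of $\Pi x$. Its field is Lipschitz in space on each interval $[0,t_1]$ with $t_1<1$, so $\Pi y_\sigma$ has the law of $\Pi(x+\sigma n)$ \cite{lipman}. The derivative of $\Pi y_\sigma$ in $\sigma$ is the function $\E[\Pi n\mid\Pi y]$ evaluated at $\Pi y_\sigma$, and so has norm $\norm\cdot$ at most $\sqrt{m/D}$. Hence $\Pi y_\sigma$ converges in mean square to some $\zeta$ with the law of $\Pi x$, and $\norm{\Pi y_\sigma-\zeta}\le\sigma\sqrt{m/D}$. Draw $x$ from $p$ conditioned on $\Pi x=\zeta$, so that $x\sim p$.

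For a fixed $\tau$, draw $x'$ from the posterior given the observation $\Pi y_\tau$, using fresh randomness. Then $x'\sim p$ and $\norm{\Pi x'-\Pi y_\tau}=\tau\sqrt{m/D}$. Thus $\norm{\Pi(x-x')}\le2\tau\sqrt{m/D}$, and stability gives $\norm{x-x'}\le3\tau+6b$. Also $\norm{x-x'}\le2\rho$. Since $\Pi^\perp g(\Pi y_\tau,\tau)=\E[\Pi^\perp x'\mid\Pi y_\tau,x]$, Jensen's inequality gives
\[
\norm{\Pi^\perp(g(\Pi y_\tau,\tau)-x)}\le3\min(\tau,\rho)+6b .
\]
Insert this in Eq.~\eqref{eq:odesol}. For $\sigma<\rho$, Minkowski's inequality gives
\[
\norm{y_\sigma-x}\le\sigma+(\sigma+s)+6b+3\Big(\sigma+(\sigma+s)\log\frac{\rho+s}{\sigma+s}\Big).
\]
Let $\sigma\to0$.
\end{proof}

\paragraph{Proof of part (b).}
Put $\eta=\epsilon/18$, so that $w+1\le\eta\sqrt m$ and $\sqrt m\le\eta\sqrt D$. Realize $\Pi$ as the projection onto the row space of a standard Gaussian matrix $V\in\R^{m\times D}$. Gordon's inequalities \cite{gordon,vershynin} give
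\[
\E\inf_{a\in\mathcal S}|Va|\ge\sqrt m-1-w,\qquad \E\norm V_{\mathrm{op}}\le\sqrt D+\sqrt m .
\]
Both random variables are $1$-Lipschitz functions of $V$. By Gaussian concentration, with probability at least $1-2e^{-\eta^2m/2}$,
\[
\inf_{a\in\mathcal S}|Va|\ge(1-2\eta)\sqrt m,\qquad \norm V_{\mathrm{op}}\le(1+2\eta)\sqrt D .
\]
Since $|Va|\le\norm V_{\mathrm{op}}|\Pi a|$, on this event
\begin{equation}\label{eq:secant}
|\Pi a|^2\ge(1-8\eta)\frac mD\ge\frac m{2D}\qquad\text{for all }a\in\mathcal S .
\end{equation}
So $\Pi$ is $0$-stable, and Lemma~\ref{lem:ode} gives the bound on $\Wode$. Eqs.~\eqref{eq:secant} and~\eqref{eq:replica} also give
\[
\Err_\parallel\ge(1-8\eta)\frac mD(D-m)\,r\ge(1-8\eta)(1-\eta^2)\,mr\ge(1-\epsilon/2)\,mr .
\]

Fix $\beta>\delta((1-\epsilon)m/2)$. Choose $\tilde x$ with $I(x;\tilde x)\le(1-\epsilon)m/2$ and $\norm{x-\tilde x}\le\beta$. On the further event of Eq.~\eqref{eq:residual}, Eq.~\eqref{eq:immse2} yields
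\[
G(s)\le\frac{2J(s)}{(1-\epsilon/2)m}\le\frac{1-\epsilon+2\beta^2/s^2}{1-\epsilon/2}.
\]
The right side equals $1$ at $s=2\beta/\sqrt\epsilon$, so $s^*\le2\beta/\sqrt\epsilon$. The total failure probability is at most $2e^{-\epsilon^2m/648}+e^{-m/8}\le3e^{-\epsilon^2m/800}$. Let $\beta$ decrease to $\delta((1-\epsilon)m/2)$.\qed

\begin{lemma}\label{lem:quant}
Let $0\le R\le m/64$ and $Q=Q(R)$. With probability at least $1-2e^{-m/32}$, a uniformly random $\Pi$ is $Q$-stable and satisfies, for all $\sigma>0$,
\begin{equation}\label{eq:quant}
J(\sigma)\le R+\frac{mQ^2}{\sigma^2},\qquad \frac{\Err(\sigma)}D\le\frac{4\Err_\parallel(\sigma)}m+36Q^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be an optimal quantizer. By Eq.~\eqref{eq:tails} and a union bound, $|\Pi(a-a')|^2\ge\frac m{2D}|a-a'|^2$ for all pairs of its values, except with probability $e^{2R-m/16}\le e^{-m/32}$. Assume also Eq.~\eqref{eq:residual} for $\tilde x=q(x)$. This gives the bound on $J$, and $\norm{\Pi(x-q(x))}\le\sqrt{2m/D}\,Q$. For any coupling,
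\begin{align*}
\norm{x-x'}&\le\sqrt{2D/m}\,\norm{\Pi(q(x)-q(x'))}+2Q\\
&\le\sqrt{2D/m}\,\Big(\norm{\Pi(x-x')}+2\sqrt{2m/D}\,Q\Big)+2Q ,
\end{align*}
which is Eq.~\eqref{eq:stable} with $b=Q$. Apply it to a posterior sample, square, and use Eq.~\eqref{eq:replica}. This gives $2\Err/D\le8\Err_\parallel/m+72Q^2$.
\end{proof}

\paragraph{Proof of part (c).}
Use Lemma~\ref{lem:quant} with $R=m/64$. Lemma~\ref{lem:ode} gives the bound on $\Wode$. Let $\Pi'$ be any embedding of rank at most $D/2$ whose range contains that of $\Pi$, possibly $\Pi$ itself. Its total error is at most the total error $\Err$ of $\Pi$, so
\[
r_{\Pi'}\le2\Err/D\le8\Err_\parallel/m+72Q^2 .
\]
By Eqs.~\eqref{eq:immse2} and~\eqref{eq:quant},
\[
G_{\Pi'}(s)\le\frac{16J(s)}m+\frac{72Q^2}{s^2}\le\frac14+\frac{88Q^2}{s^2}.
\]
This is at most $1$ for every $s>11Q$. Hence $s^*(\Pi')\le11Q$.\qed

\section{Derivation of Corollary~\ref{cor:manifold} and Theorem~\ref{thm:logit}}\label{app:regular}

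For $(d,\Lambda)$-regular data,
\begin{equation}\label{eq:rd}
\frac{e^{-R/d}}{e\Lambda}\le\delta(R)\le Q(R)\le\Lambda e^{-R/d}.
\end{equation}
The upper bound is the covering condition, and it includes $\rho\le\Lambda$. The lower bound is a standard argument (compare \cite{kd}). For $\lambda=d/\beta^2$ and any point $a$, the condition on balls gives
\[
\E e^{-\lambda|x-a|^2/D}=\int_0^\infty\Pr\Big(\frac{|x-a|^2}D\le\frac\tau\lambda\Big)e^{-\tau}\diff\tau\le\Lambda^d\lambda^{-d/2}\,\Gamma(1+\tfrac d2)\le(\Lambda\beta)^d .
\]
If $\norm{x-\tilde x}\le\beta$, the Donsker--Varadhan inequality with test function $-\lambda|x-\tilde x|^2/D$ then gives $I(x;\tilde x)\ge-d-d\log(\Lambda\beta)$. This rearranges to the lower bound.

\paragraph{Proof of Corollary~\ref{cor:manifold}.}
Fix $\epsilon\in(0,1)$. The condition of Theorem~\ref{thm:law}(b) holds eventually, because $w\le\Lambda\sqrt d$. With probability tending to one,
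\[
\frac{\epsilon}{11e\Lambda}\,e^{-(1+\epsilon)m/2d}\le s^*\le\frac{2\Lambda}{\sqrt\epsilon}\,e^{-(1-\epsilon)m/2d}.
\]
As $\epsilon$ is arbitrary, $s^*$ has the stated form, and so does $1-k^*=s^*/(1+s^*)$. Since $D/m\to\infty$, we have $\delta(D/4)\le\Lambda e^{-D/4d}=o(s^*)$. By Theorems~\ref{thm:cert} and~\ref{thm:law}(b), with probability tending to one both errors lie between $s^*/10$ and $2s^*+3s^*\log(1+\Lambda/s^*)$.\qed

\paragraph{Proof of Theorem~\ref{thm:logit}.}
We first bound $r$ from both sides. Work on the event of Eq.~\eqref{eq:secant} with $\epsilon=\frac12$, whose probability tends to one.

For the upper bound, let $\tilde x$ minimize $|\Pi(y-a)|$ over $a\in\operatorname{supp}p$, and let $h=\sup_{a\in\mathcal S}\langle\Pi n,a\rangle$. Comparing $\tilde x$ with the candidate $x$ gives
\[
\frac m{2D}|\tilde x-x|^2\le|\Pi(\tilde x-x)|^2\le2\sigma h\,|\tilde x-x| .
\]
Put $T=\frac Dm\E_nh^2$, a function of $\Pi$. The posterior mean does at least as well as $\tilde x$ in each direction, so
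\begin{equation}\label{eq:ls}
r(\sigma)\le\frac{2\Err(\sigma)}D\le\frac{32T}m\,\sigma^2,\qquad \Err_\parallel(\sigma)\le8T\sigma^2 .
\end{equation}
Averaged over $\Pi$, the vector $\Pi n$ is rotation invariant with mean square length $m$. Hence $\E_\Pi T=\E\sup_{a\in\mathcal S}\langle n,a\rangle^2\le w^2+1$, by the Gaussian Poincar\'e inequality. So $T/d$ is bounded in probability.

For the lower bound, take $R=\frac d2\log(m/d)$, so that $Q(R)^2\le\Lambda^2d/m$. By Eq.~\eqref{eq:residual}, $J(1)\le R+\Lambda^2d$ with probability tending to one. Eq.~\eqref{eq:rd} then gives
\[
\Err(1)/D\ge\delta(J(1))^2\ge2c\,d/m
\]
for some $c>0$ depending only on $\Lambda$. The read part $\Err_\parallel(1)/D\le8T/D$ is of smaller order. So $r(1)\ge c\,d/m$ with probability tending to one.

Let $\omega(\sigma)$ be the logit-normal density evaluated at $t=1/(1+\sigma)$. It is positive, and $\int_0^\infty\omega(\sigma)\sigma^j\diff\sigma<\infty$ for every real $j$. By Eq.~\eqref{eq:integrand}, $s^*$ minimizes
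\[
\Psi(s)=\int_0^\infty\omega(\sigma)\frac{r(\sigma)+s^2}{(\sigma+s)^2}\,\diff\sigma
\]
over $[0,\infty]$, where $\Psi(\infty)=\int\omega$ corresponds to $k=0$. By Eq.~\eqref{eq:ls}, $\Psi(0)\le\frac{32T}m\int\omega$, which tends to zero in probability. For $s\ge1$ we have $\Psi(s)\ge\int\omega(\sigma)(\sigma+1)^{-2}\diff\sigma$. Hence $s^*<1$ with probability tending to one. Moreover
\[
\Psi'(s)=2\int_0^\infty\omega(\sigma)\frac{s\sigma-r(\sigma)}{(\sigma+s)^3}\,\diff\sigma
\]
is negative at $0$. Therefore $\Psi'(s^*)=0$, that is,
\[
s^*=\frac{\int\omega(\sigma)\,r(\sigma)\,(\sigma+s^*)^{-3}\diff\sigma}{\int\omega(\sigma)\,\sigma\,(\sigma+s^*)^{-3}\diff\sigma}.
\]
For $s^*<1$ the denominator lies between two positive constants. The numerator lies between $c\frac dm\int_1^\infty\omega(\sigma)(\sigma+1)^{-3}\diff\sigma$ and $\frac{32T}m\int\omega(\sigma)\sigma^{-1}\diff\sigma$. So $s^*$, and with it $1-k^*$, is of order $d/m$. The bound on the sampling errors follows from Theorem~\ref{thm:cert}(b), since $\delta(D/4)=o(d/m)$.\qed

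\section{Derivation of the Bounds for Trained Embeddings in Theorem~\ref{thm:trained}}\label{app:trained}

\paragraph{Proof of part (a).}
Since $2e^{-m/32}<1$, some embedding satisfies Eq.~\eqref{eq:quant} with $Q=Q(R)$. For this embedding, Eq.~\eqref{eq:immse2} gives $\Err_\parallel(\sigma)\le2R\sigma^2+2mQ^2$. Combining with Eqs.~\eqref{eq:quant} and~\eqref{eq:trivial},
\[
\frac{\Err(\sigma)}D\le F(\sigma)+44Q^2,\qquad F(\sigma)=\min\Big(\frac{8R\sigma^2}m,\rho^2\Big),\qquad \int_0^\infty\frac{F(\sigma)}{\sigma^2}\,\diff\sigma=2\rho\sqrt{\frac{8R}m}.
\]
Insert this bound in both integrals of Eq.~\eqref{eq:profile}, except that for $\sigma\le s$ in the first integral we use $\Err_\parallel\le m\sigma^2$. For every $s>0$ this gives
\[
\frac1D\min_g\mathcal L\le s+\frac{88Q^2}s+4\rho\sqrt{\frac{8R}m}.
\]
Optimizing over $s$ shows that the global minimum of $\mathcal L$ is at most $D(19Q+12\rho\sqrt{R/m})$. On the other hand, by Eq.~\eqref{eq:profile}, the loss of a global minimizer is at least $(D-m)s^*\ge Ds^*/2$.\qed

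\paragraph{Proof of part (b).}
Fix $\Pi$, and let $U$ be Haar distributed on the group. By invariance of $p$, we have $s^*(U\Pi U^\top)=s^*(\Pi)$. The symmetric matrix $\E\,U\Pi U^\top$ commutes with the group, so its eigenspaces are invariant. By irreducibility it equals $\frac mDI$. Lemma~\ref{lem:family} therefore applies to $U\Pi U^\top$ for every $s>s^*(\Pi)$. Let $s\downarrow s^*(\Pi)$.\qed

\end{document}
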